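\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib,geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\re}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title{Dispersion Models with Prescribed Local Deviance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A dispersion model is called non-standard when it belongs to neither of the two classical classes, the proper and the exponential dispersion models. Labouriau obtained a continuum of such models by keeping the unit deviance of a proper location model and altering its normalising function at one value of the index parameter.

We prove that, in any dimension, every real-analytic regular unit deviance coincides near the diagonal with the unit deviance of a dispersion model. The model is exactly normalised for all positive values of the index parameter, its normalising function is smooth, and its saddlepoint approximation holds uniformly. A deviance that is only infinitely differentiable can be matched to infinite order, and an analytic one can be matched to any finite order by a model that is analytic everywhere. Counterexamples show that neither of these two statements can be strengthened to equality near the diagonal. For an open and dense set of prescribed deviances the resulting models are non-standard in a strong sense: their deviances generate no proper model, for any dominating measure and any interval of index values, and no transformation brings them to exponential form. The construction combines the Borel transform of the saddlepoint expansion with a non-linear Volterra equation.
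\end{abstract}

\noindent
{\small Key-words: Dispersion models, Unit deviance, Saddlepoint approximation, Volterra equations, Analytic symbols.}

\tableofcontents

\section{Introduction}

A dispersion model (DM) is a family of densities $a(y;\lambda)\exp\{-\lambda d(y;\mu)\}$ in which the unit deviance $d$ takes over the role that the squared distance has in the normal family. These families supply the error distributions of generalised linear models and of many related regression models \citep{J87,J97,CLB}. For large $\lambda$, inference is governed by the behaviour of $d$ close to the diagonal $y=\mu$. It is therefore natural to ask which local behaviours can occur. The difficulty is that one function $a$, not depending on $\mu$, has to normalise all the densities at once.

The theory has concentrated on exponential dispersion models (EDMs) and proper dispersion models (PDMs), and \citet[p.~8]{J97} pointed to the lack of examples outside these classes. Following a sketch in \citet{CLB}, \citet{L} constructed PDMs whose deviance equals $1-\varphi(y-\mu)$ near the diagonal, where $\varphi$ is a characteristic function. From zeros of the Fourier transform of the exponential kernel he also obtained a continuum of non-standard dispersion models (NSDMs), that is, DMs that are neither proper nor exponential. Each of these NSDMs has the deviance of a proper location model. It agrees with that model for all values of $\lambda$ but one, so its normalising function is discontinuous. We know of no earlier construction of a regular DM whose deviance itself rules out both classes, even after a transformation.

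Here we show that analytic deviances are subject to no local restriction at all. Every analytic regular unit deviance, in any dimension, can be modified away from the diagonal so that it generates a DM with a smooth normalising function (Theorem~\ref{thm:main}). Generically, the modified deviance generates neither a PDM nor an EDM (Corollary~\ref{cor:generic}). In terms of local behaviour, the non-standard models are thus the rule and the two classical classes are the exception. One ingredient, a factorial bound for the coefficients of the saddlepoint expansion, is an instance of the inversion of elliptic analytic Fourier integral operators \citep{BK,S}. That theory is used in a similar way for Bergman kernels by \citet{RSV} and \citet{DHS}. We include a proof of the case we need. The bound gives only an approximate and local normalisation, and our main task is to make it exact and global.

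Section~\ref{s2} fixes the terminology, and Section~\ref{s3} opens with the main theorem. Subsection~\ref{s31} chooses the level sets of the deviance, and Subsection~\ref{s32} finds a deviance with these level sets for a prescribed normalising function. Subsection~\ref{s33} studies the formal normalising function, and Subsection~\ref{s34} completes the proof. Subsection~\ref{s35} identifies the non-standard models, and Subsection~\ref{s36} contains the counterexamples. Section~\ref{s4} gives examples, one of them with an elementary normalising function.

\section{A Short Review of Unit Deviances and Dispersion Models}\label{s2}

Throughout, \emph{smooth} means $C^\infty$ and \emph{analytic} means real-analytic. Let $\Omega\subseteq\re^n$ be an open set that is analytically diffeomorphic to $\re^n$. For $n=1$ this is an arbitrary open interval. A \emph{unit deviance} is a function $d:\Omega\times\Omega\to[0,\infty)$ that vanishes exactly on the diagonal. It generates a \emph{dispersion model}, with dominating measure $\upsilon$ and \emph{normalising function} $a\geq0$, when
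\begin{equation}\label{eq:norm}
\int_\Omega a(y;\lambda)\exp\{-\lambda d(y;\mu)\}\,\upsilon(dy)=1
\qquad\text{for all }\mu\in\Omega,\ \lambda>0,
\end{equation}
and the resulting probability measures $P_{\mu\lambda}$ are distinct. The index $\lambda$ is a scalar in every dimension. The model is \emph{proper} if $a(y;\lambda)=a_0(\lambda)b(y)$. It is \emph{exponential} if
\begin{equation}\label{eq:EDM}
d(y;\mu)=S(y)\cdot f_1(\mu)+f_2(\mu)+f_3(y)
\end{equation}
with $S(y)=y$. We call a DM \emph{essentially non-standard} if its deviance has the following two properties.
\begin{itemize}
\item[(N1)] There is no measure $\nu$ on $\Omega$ such that $\int e^{-\lambda d(y;\mu)}\nu(dy)$ is finite, positive and independent of $\mu$ for all $\lambda$ in some non-empty open subinterval of $(0,\infty)$.
\item[(N2)] There is no representation \eqref{eq:EDM} with any functions $S,f_1:\Omega\to\re^n$.
\end{itemize}
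Such a model stays non-standard if we change the dominating measure or the normalising function, restrict $\lambda$ to an interval, or transform $y$ and $\mu$. The NSDMs of \citet{L} fail (N1), with $\nu$ the Lebesgue measure.

In this paper a unit deviance is \emph{regular} if it is smooth and its Hessian $\partial_y^2d(\mu;\mu)$ is positive definite for every $\mu$. Differentiating $\partial_yd(\mu;\mu)=\partial_\mu d(\mu;\mu)=0$ gives
\begin{equation}\label{eq:hess}
\partial_y^2d=\partial_\mu^2d=-\partial_y\partial_\mu d
\qquad\text{on the diagonal}.
\end{equation}
We put
\[
w(\mu)=\det\{\tfrac12\partial_y^2d(\mu;\mu)\}^{1/2}.
\]
For $n=1$ this is $V(\mu)^{-1/2}$, where $V$ is the unit variance function. The \emph{saddlepoint approximation} replaces $a(y;\lambda)$ by $(\lambda/\pi)^{n/2}w(y)$.

A regular unit deviance will be called \emph{unimodal} if $\mu$ is the only critical point of $d(\cdot\,;\mu)$ and the set $\{(y,\mu):\mu\in E,\ d(y;\mu)\leq t\}$ is compact for every compact $E\subset\Omega$ and every $t$.

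\section{The Problem of Extension of Unit Deviances}\label{s3}

A given unit deviance may well fail to generate a DM. Take $d_0(y;\mu)=1-\exp\{-(y-\mu)^2\}$ on $\re$. As $d_0$ is bounded, a solution of \eqref{eq:norm} would be integrable, and letting $\mu\to\infty$ would give $e^{-\lambda}\int a\,d\upsilon=1$. Since $d_0<1$, the integral in \eqref{eq:norm} would then exceed one. We must therefore allow the deviance to be changed away from the diagonal.

\begin{theorem}\label{thm:main}
Let $d_0$ be a regular unit deviance on $\Omega$, with associated function $w$, and let $\varepsilon>0$. Define $\theta\geq0$ by $(\pi/\theta)^{n/2}=\int_\Omega w(y)\,dy$, with $\theta=0$ if the integral diverges. In each of the cases below there is a dispersion model, dominated by the Lebesgue measure, with a regular unimodal unit deviance $d$ and a smooth positive normalising function $a$, such that
\begin{equation}\label{eq:saddle}
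\left|\frac{a(y;\lambda)}{\{(\lambda+\theta)/\pi\}^{n/2}\,w(y)}-1\right|
\leq\frac{\varepsilon}{\sqrt{1+\lambda}}
\qquad\text{for all }y\in\Omega,\ \lambda>0,
\end{equation}
and such that the stated property holds.
\begin{itemize}
\item[(a)] With no further assumption: $d-d_0$ and all its derivatives vanish on the diagonal.
\item[(b)] If $d_0$ is analytic near the diagonal: $d=d_0$ in a neighbourhood of the diagonal.
\item[(c)] If $d_0$ is analytic near the diagonal and $N\geq1$ is an integer: $d$ and $a$ are analytic on their whole domains, and the derivatives of $d-d_0$ of order at most $N$ vanish on the diagonal.
\end{itemize}
\end{theorem}

The three cases are proved together in the next four subsections. We may assume $\varepsilon\leq1/9$. We may also assume $\Omega=\re^n$, because $w$ and $a$ both transform as densities under a change of variables. In cases (a) and (b), let $\chi:\re\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and equal to $0$ outside $[-1,1]$. In case (c), let $\chi(x)=\exp(-x^{2N})$. Twice we shall need a positive function $\delta$ on $\Omega$ that is sufficiently small on each compact set. By Whitney's approximation theorem, such a function can be taken analytic.

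\subsection{Choice of the Level Sets}\label{s31}

We start with a global form of the Morse lemma. The level sets of $d(\cdot\,;\mu)$ will be the images of the spheres about the origin under the following maps.

\begin{proposition}\label{prop:chart}
There are diffeomorphisms $\Phi_\mu:\re^n\to\Omega$, smooth jointly in $(\mu,z)$, with $\Phi_\mu(0)=\mu$ and with the following property. In cases (a) and (b),
\[
d_0(\Phi_\mu(z);\mu)=|z|^2
\]
for $(\mu,z)$ near $\Omega\times\{0\}$, and in case (b) the map $\Phi$ is analytic there. In case (c), $\Phi$ is analytic everywhere and $d_0(\Phi_\mu(z);\mu)=|z|^2+O(|z|^{2N+3})$.
\end{proposition}

\begin{proof}
Taylor's formula gives $d_0(\mu+x;\mu)=x^{\top}Q(\mu,x)x$, where
\[
Q(\mu,x)=\int_0^1(1-u)\,\partial_y^2d_0(\mu+ux;\mu)\,du .
\]
Near $x=0$ the matrix $Q$ is positive definite. Its square root $R$ is smooth there, and analytic if $d_0$ is. Put
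\[
\rho(x)=\chi(|x|/\delta)\,x,\qquad Z_\mu(x)=R(\mu,\rho(x))\,x .
\]
Both $|\rho(x)|$ and $|x|\,\|D\rho(x)\|$ are $O(\delta)$ uniformly on $\re^n$. Hence $DZ_\mu(x)=R(\mu,0)+O(\delta)$, uniformly in $x$ and locally uniformly in $\mu$. Choose $\delta=\delta(\mu)$ so that $\|R(\mu,0)^{-1}DZ_\mu-I\|\leq\frac12$ everywhere. By the contraction principle, $Z_\mu$ is then a diffeomorphism of $\re^n$, and we take $\Phi_\mu=\mu+Z_\mu^{-1}$. The assertions follow from $|Z_\mu(x)|^2=x^\top Q(\mu,\rho(x))x$. Indeed, $\rho(x)=x$ near zero in cases (a) and (b), and $\rho(x)=x+O(|x|^{2N+1})$ in case (c).
\end{proof}

Let $J_\mu(z)=w(\Phi_\mu(z))\,|\det D\Phi_\mu(z)|$, so that $J_\mu(0)=1$. For a smooth function $u$ on $\Omega$ and $\sigma\geq0$, let $M_\mu[u](\sigma)$ be the mean of $u(\Phi_\mu(z))J_\mu(z)$ over the sphere $|z|^2=\sigma$. This mean is an even function of the radius. It is therefore smooth in $(\mu,\sigma)$, and in any further parameters, up to $\sigma=0$ \citep{W}. It is analytic when the data are analytic. With $c_n=\pi^{n/2}/\Gamma(n/2)$, integration in polar coordinates gives
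\begin{equation}\label{eq:polar}
\int_{\Phi_\mu\{|z|^2\leq t\}}u(y)w(y)\,dy
=c_n\int_0^t\sigma^{n/2-1}M_\mu[u](\sigma)\,d\sigma .
\end{equation}

\subsection{Generation of Dispersion Models from a Normalising Function}\label{s32}

As an equation for $a$, \eqref{eq:norm} is an integral equation of the first kind. We reverse the roles of the two functions: we prescribe $a$ and solve for the values that $d$ takes on its level sets. Put
\[
f(t)=c_nt^{n/2-1}e^{-\theta t},
\qquad
\bar\kappa(s)=\varepsilon(\pi s)^{-1/2}e^{-(1+\theta)s}.
\]
The Laplace transform of $f$ is $\{\pi/(\lambda+\theta)\}^{n/2}$, and $\int_0^\infty f=\int_\Omega w$. A smooth function $\kappa$ on $\Omega\times[0,\infty)$ is called \emph{admissible} if
\begin{equation}\label{eq:adm}
|\kappa(y,s)|\leq\bar\kappa(s)
\quad\text{and}\quad
\int_0^\infty\kappa(y,u)\,du=0
\qquad\text{for all }y\in\Omega,\ s>0.
\end{equation}
It will matter that $\bar\kappa(s)\to\infty$ as $s\to0$, because admissibility then places no restriction on the germ of $\kappa$ at $s=0$.

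\begin{proposition}\label{prop:volterra}
Let $\kappa$ be admissible, and define
\begin{equation}\label{eq:a}
a(y;\lambda)=\left(\frac{\lambda+\theta}{\pi}\right)^{n/2}w(y)\{1+\widehat\kappa(y,\lambda)\},
\qquad
\widehat\kappa(y,\lambda)=\int_0^\infty e^{-\lambda s}\kappa(y,s)\,ds .
\end{equation}
Then $a$ is positive and satisfies \eqref{eq:saddle}. It is the normalising function of a dispersion model, dominated by the Lebesgue measure, whose unit deviance $d$ is regular and unimodal. If $\Phi$, $w$ and $\kappa$ are analytic, so is $d$.
\end{proposition}

\begin{proof}
\emph{Step 1: the equation.}
For a positive continuous function $g$, write
\begin{equation}\label{eq:p}
p[g](t)=\left(\int_0^tfg\right)^{2/n}
=t\left\{c_n\int_0^1x^{n/2-1}e^{-\theta tx}g(tx)\,dx\right\}^{2/n}.
\end{equation}
If $g$ is smooth, then $p[g]$ is smooth with positive derivative, also at $t=0$. Let $g^0_\mu(\sigma)=e^{\theta\sigma}M_\mu[1](\sigma)$ and $p^0_\mu=p[g^0_\mu]$. By \eqref{eq:polar}, $p_\mu^0(\sigma)^{n/2}$ is the measure of $\Phi_\mu\{|z|^2\leq\sigma\}$ under $w(y)\,dy$. So $p^0_\mu$ is a diffeomorphism of $[0,\infty)$ onto $[0,p_\infty)$, where $p_\infty=(\int_\Omega w)^{2/n}\leq\infty$. Define a smooth function $K$ on $\Omega\times[0,p_\infty)\times[0,\infty)$ by
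\[
K(\mu,p^0_\mu(\sigma),s)=\frac{M_\mu[\kappa(\cdot,s)](\sigma)}{M_\mu[1](\sigma)} .
\]
Being an average of $\kappa(\cdot,s)$ over a level set, $K$ inherits both properties in \eqref{eq:adm}. We shall solve $g=\NN_\mu g$, where
\begin{equation}\label{eq:N}
\begin{split}
\NN_\mu g(t)&=1-\frac1{f(t)}\int_0^tK(\mu,p[g](u),t-u)f(u)g(u)\,du\\
&=1-t\int_0^1K(\mu,p[g](tx),t-tx)\,x^{n/2-1}e^{\theta(t-tx)}g(tx)\,dx .
\end{split}
\end{equation}

\emph{Step 2: global existence.}
Fix $p_*<p_\infty$. Multiply $K$ by a smooth function of $p$ with values in $[0,1]$, equal to $1$ on $[0,p_*]$ and with compact support in $[0,p_\infty)$. Extend the product by zero to all $p\geq0$. In this step $\NN_\mu$ is formed with the truncated kernel.

Using $(1-s/t)^{n/2-1}\leq(1-s/t)^{-1/2}$ and splitting the integral at $t/2$, we get
\[
\frac{(\bar\kappa*f)(t)}{f(t)}
=\frac{\varepsilon}{\sqrt\pi}\int_0^t\frac{e^{-s}}{\sqrt s}\Big(1-\frac st\Big)^{n/2-1}ds
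\leq\varepsilon\Big\{\sqrt2+2\sqrt{t/\pi}\,e^{-t/2}\Big\}\leq3\varepsilon\leq\frac13 .
\]
Hence $\NN_\mu$ maps the set of continuous functions with values in $[\frac12,\frac32]$ into itself. For continuous $g,\tilde g$ with values in $[\frac14,2]$, the second expressions in \eqref{eq:p} and \eqref{eq:N} give
\begin{equation}\label{eq:lip}
|\NN_\mu g(t)-\NN_\mu\tilde g(t)|
\leq Ct\int_0^1x^{-1/2}\sup_{[0,tx]}|g-\tilde g|\,dx,
\qquad 0\leq t\leq T,
\end{equation}
where $C$ depends on $T$ and $p_*$ and is locally bounded in $\mu$. By induction, the $j$th iterate of $\NN_\mu$ on the invariant set has Lipschitz constant at most $(CT)^j\Gamma(\frac12)/\Gamma(j+\frac12)$ in the norm of $C[0,T]$. These constants are summable. Picard iteration therefore yields a solution $g$ on $[0,\infty)$ with values in $[\frac12,\frac32]$. Iterating \eqref{eq:lip} also shows that, on each $[0,T]$, it is the only solution with values in $[\frac14,2]$.

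We now remove the truncation. If $\theta=0$, then $p_\infty=\infty$ and
\[
\tfrac12\int_0^tf\leq p[g](t)^{n/2}\leq\tfrac32\int_0^tf .
\]
If $\theta>0$, integrate the identity $fg=f\,\NN_\mu g$ over $(0,\infty)$. The kernel has zero integral in $s$, so Fubini's theorem gives $\int_0^\infty fg=\int_0^\infty f=p_\infty^{n/2}$. Hence
\[
\tfrac12\int_t^\infty f\leq p_\infty^{n/2}-p[g](t)^{n/2}\leq\tfrac32\int_t^\infty f .
\]
These bounds do not depend on $p_*$ or $\mu$. Given $T$, the truncation is thus inactive on $[0,T]$ once $p_*$ is close enough to $p_\infty$, and by uniqueness the solution on $[0,T]$ no longer depends on $p_*$. We obtain a solution $g_\mu$ of the untruncated equation on $[0,\infty)$, with $\frac12\leq g_\mu\leq\frac32$ and $g_\mu(0)=1$. The same bounds show that $p_\mu=p[g_\mu]$ maps $[0,\infty)$ onto $[0,p_\infty)$.

\emph{Step 3: regularity.}
We use the rescaling argument of \citet{R}. For $\tau\geq0$, the function $\gamma(t)=g_\mu(\tau t)$, $0\leq t\leq1$, solves $\gamma=\mathcal F(\gamma,\mu,\tau)$, where
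\begin{align*}
\mathcal F(\gamma,\mu,\tau)(t)&=1-\tau t\int_0^1K\big(\mu,\tau q(tx),\tau t(1-x)\big)\,x^{n/2-1}e^{\theta\tau t(1-x)}\gamma(tx)\,dx,\\
q(t)&=t\left\{c_n\int_0^1x^{n/2-1}e^{-\theta\tau tx}\gamma(tx)\,dx\right\}^{2/n}.
\end{align*}
Extend $K$ smoothly to slightly negative $p$ and $s$. The map $\mathcal F$ is built from bounded linear integral operators, products, and compositions with smooth functions. It is therefore a smooth map into $C[0,1]$ near each solution $(\gamma,\mu,\tau)\in C[0,1]\times\Omega\times\re$, including those with $\tau=0$.

The derivative $D_\gamma\mathcal F$ obeys an estimate of the form \eqref{eq:lip}, so its spectral radius is zero and $I-D_\gamma\mathcal F$ is invertible. The implicit function theorem gives a local branch of solutions that is smooth in $(\mu,\tau)$. By the uniqueness in Step 2, this branch equals $g_\mu(\tau\,\cdot)$ for $\tau\geq0$. Evaluating at $t=1$ shows that $g_\mu(\tau)$ is smooth on $\Omega\times[0,\infty)$. If the data are analytic, we use the analytic extension of $K$. Then $\mathcal F$ is analytic, and the analytic implicit function theorem shows that $g_\mu(\tau)$ is analytic.

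\emph{Step 4: the model.}
Define
\begin{equation}\label{eq:d}
d(\Phi_\mu(z);\mu)=p_\mu^{-1}\big(p_\mu^0(|z|^2)\big).
\end{equation}
The map $p_\mu^{-1}\circ p_\mu^0$ is a diffeomorphism of $[0,\infty)$. It is smooth jointly with $\mu$, and analytic for analytic data. Its derivative at zero is one, because $g_\mu(0)=g_\mu^0(0)$. Thus $d$ is a regular unimodal unit deviance, with the same function $w$ as $d_0$.

Under the measure $w(y)\,dy$, the set $\{d(\cdot\,;\mu)\leq u\}$ has measure $p_\mu(u)^{n/2}=\int_0^ufg_\mu$. The average of $\kappa(\cdot,s)$ over the level set $\{d(\cdot\,;\mu)=u\}$ is $K(\mu,p_\mu(u),s)$. Therefore
\begin{align*}
\int_\Omega w(y)&\{1+\widehat\kappa(y,\lambda)\}e^{-\lambda d(y;\mu)}dy\\
&=\int_0^\infty e^{-\lambda u}f(u)g_\mu(u)\left\{1+\int_0^\infty e^{-\lambda s}K(\mu,p_\mu(u),s)\,ds\right\}du\\
&=\int_0^\infty e^{-\lambda t}f(t)\{g_\mu(t)+1-\NN_\mu g_\mu(t)\}\,dt
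=\left(\frac{\pi}{\lambda+\theta}\right)^{n/2},
\end{align*}
and all these integrals converge absolutely. This proves \eqref{eq:norm}.

By \eqref{eq:adm}, $|\widehat\kappa|\leq\varepsilon(\lambda+\theta+1)^{-1/2}$ and $|\partial_\lambda\widehat\kappa|\leq\frac12\varepsilon(\lambda+\theta+1)^{-3/2}$. This gives \eqref{eq:saddle}, the positivity of $a$, and $\partial_\lambda\log a>0$. Finally, suppose that $P_{\mu\lambda}=P_{\mu'\lambda'}$ with $\lambda\geq\lambda'$. The densities are continuous, and comparing them at $y=\mu$ gives $a(\mu;\lambda)=a(\mu;\lambda')e^{-\lambda'd(\mu;\mu')}$. Since $a$ is strictly increasing in $\lambda$, this forces $\lambda=\lambda'$ and $\mu=\mu'$.
\end{proof}

\subsection{The Formal Normalising Function}\label{s33}

It remains to choose $\kappa$ so that \eqref{eq:d} reproduces $d_0$. Define differential operators on $\Omega$ by
\begin{equation}\label{eq:L}
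L_ku(\mu)=\frac{1}{4^kk!}\,\Delta_z^k\{u(\Phi_\mu(z))J_\mu(z)\}\Big|_{z=0},\qquad k\geq0 .
\end{equation}
Here $L_0$ is the identity. In cases (a) and (b), Laplace's method gives, for compactly supported $u$,
\begin{equation}\label{eq:laplace}
\int_\Omega e^{-\lambda d_0(y;\mu)}u(y)w(y)\,dy\sim\Big(\frac\pi\lambda\Big)^{n/2}\sum_{k\geq0}L_ku(\mu)\lambda^{-k},
\qquad\lambda\to\infty .
\end{equation}
Accordingly, $1+\widehat\kappa$ should have the expansion $\sum_j\alpha_j(y)\lambda^{-j}$, where
\begin{equation}\label{eq:rec}
\sum_{j+k=l}L_k\alpha_j=\theta_l:=\binom{-n/2}{l}\theta^l,\qquad l\geq0 .
\end{equation}
In all three cases we use \eqref{eq:rec} to define $\alpha_0=1,\alpha_1,\alpha_2,\dots$ recursively. These functions are smooth, and they are analytic in cases (b) and (c).

Since $L_k$ has order $2k$, a direct estimate of the recursion only gives growth of the order $(j!)^2$. We need $j!$, and this requires a cancellation. The proof below follows the method of \citet{S}: compose with an operator of opposite phase, apply Kuranishi's change of variables, and estimate on nested polydiscs.

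\begin{proposition}\label{prop:factorial}
In case (b), each $y_0\in\Omega$ has a complex neighbourhood to which all the $\alpha_j$ extend holomorphically, and on which $|\alpha_j|\leq C^jj!$ for some constant $C$.
\end{proposition}

\begin{proof}
By \eqref{eq:hess}, the function $d_0^*(\mu;y)=d_0(y;\mu)$ is a regular unit deviance with the same $w$. Let $L_k^*$ be its operators \eqref{eq:L}. Consider the formal series $\mathcal L=\sum h^kL_k$ and $\mathcal L^*=\sum(-h)^kL_k^*$. We first compute $\mathcal L^*\mathcal L$ near $y_0$. Write
\[
d_0(y;\mu)-d_0(x;\mu)=(y-x)\cdot\xi,
\qquad
\xi=\int_0^1\partial_yd_0(x+v(y-x);\mu)\,dv .
\]
At $x=y=\mu$ we have $\xi=0$ and, by \eqref{eq:hess}, $|\det\partial_\mu\xi|=2^nw(x)^2$. So $\mu$ is an analytic function of $(x,y,\xi)$ near $(y_0,y_0,0)$. The function
\[
G(x,y,\xi)=2^nw(y)w(\mu)\,|\det\partial_\xi\mu|
\]
is analytic there, and $G(x,x,0)=1$.

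Let $B$ be a ball about $y_0$ on which this change of variables and the Morse coordinates of $d_0$ and $d_0^*$ are valid. Let $u,\psi\in C_c^\infty(B)$, with $\psi=1$ on a smaller concentric open ball $B'$. For $x\in B'$ and real $\omega\to\infty$, consider
\[
\Big(\frac\omega\pi\Big)^n\iint e^{i\omega\{d_0(y;\mu)-d_0(x;\mu)\}}u(y)\psi(\mu)w(y)w(\mu)\,dy\,d\mu .
\]
We expand this integral in two ways, using the stationary phase formula for quadratic phases \citep[Lemma 7.7.3]{H}. For smooth compactly supported $\phi$ and $h=i/\omega$, the formula gives, uniformly in parameters,
\begin{align*}
\Big(\frac\omega\pi\Big)^{n/2}\int e^{\pm i\omega|z|^2}\phi(z)\,dz
&\sim e^{\pm i\pi n/4}\sum_k\frac{(\pm h)^k}{4^kk!}\Delta^k\phi(0),\\
\Big(\frac\omega{2\pi}\Big)^{n}\iint e^{i\omega z\cdot\xi}\phi(z,\xi)\,dz\,d\xi
&\sim\sum_k\frac{h^k}{k!}(\partial_z\cdot\partial_\xi)^k\phi(0,0).
\end{align*}
Integrating in $y$ and then in $\mu$, each time in Morse coordinates, yields the expansion $\mathcal L^*\mathcal Lu(x)$. Changing variables from $\mu$ to $\xi$ yields $\sum h^kP_ku(x)$, where, in multi-index notation,
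\[
P_ku(x)=\sum_{|m|=k}\frac1{m!}\,\partial_y^m\partial_\xi^m\{u(y)G(x,y,\xi)\}\Big|_{y=x,\ \xi=0}.
\]
Hence $\mathcal L^*\mathcal L=\sum h^kP_k$ on $B'$. Here $P_0$ is the identity, and $P_k$ has order at most $k$. Applying $\mathcal L^*$ to \eqref{eq:rec}, we obtain on $B'$
\begin{equation}\label{eq:rec2}
\alpha_l=\beta_l-\sum_{k=1}^lP_k\alpha_{l-k},
\qquad
\beta_l=\sum_{j+k=l}(-1)^k\theta_j\,L_k^*1 .
\end{equation}

Let $\|\cdot\|_r$ be the supremum norm on the complex polydisc of radius $r$ about $y_0$, and fix a small $r_0\leq1$. Cauchy's inequalities give a constant $C_0$ such that, for $0<\eta<r\leq r_0$,
\[
\|P_ku\|_{r-\eta}\leq\frac{C_0\,n^kk!}{(r_0\eta)^k}\|u\|_r,
\qquad
\|L_k^*1\|_{r_0}\leq\frac{C_0\,n^k(2k)!}{4^kk!\,r_0^{2k}}\leq\frac{C_0\,n^kk!}{r_0^{2k}} .
\]
The numbers $\theta_j$ grow at most geometrically. So there is a constant $C_1$ with
\[
\|P_ku\|_{r-\eta}\leq(C_1k/\eta)^k\|u\|_r,
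\qquad
\|\beta_l\|_{r_0}\leq(C_1l)^l,
\qquad k,l\geq1 .
\]
Formula \eqref{eq:rec2} extends each $\alpha_l$ holomorphically to the polydisc of radius $r_0$. We claim that
\[
\|\alpha_l\|_{r_0-\eta}\leq(3C_1l/\eta)^l\qquad\text{for all }l\geq1,\ 0<\eta<r_0 .
\]
Assume this for indices below $l$, and recall that $\alpha_0=1$. Applying the bound for $P_k$ with the loss of radius $k\eta/l$ gives
\[
\|P_k\alpha_{l-k}\|_{r_0-\eta}\leq(C_1l/\eta)^k\,\|\alpha_{l-k}\|_{r_0-(l-k)\eta/l}\leq3^{-k}(3C_1l/\eta)^l .
\]
Also $\|\beta_l\|_{r_0}\leq\frac13(3C_1l/\eta)^l$. Since $\frac13+\sum_{k\geq1}3^{-k}<1$, the claim follows from \eqref{eq:rec2}. Taking $\eta=r_0/2$ and using $l^l\leq e^ll!$ finishes the proof.
\end{proof}

\subsection{Construction of the Extension}\label{s34}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider the series $\sum_{j\geq1}\alpha_j(y)s^j/j!$. In case (a), let $A(y,s)$ be a smooth function with this Taylor series at $s=0$, which exists by Borel's lemma. In case (b), let $A$ be the sum of the series. By Proposition~\ref{prop:factorial}, it is analytic near $\Omega\times\{0\}$. In case (c), let $A$ be the sum of the terms with $j\leq N$. For a new small function $\delta$, put
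\[
\kappa(y,s)=\partial_s\big\{\chi(s/\delta(y))\,A(y,s)\big\},\qquad s\geq0 .
\]
In case (b) this is understood to be zero for $s\geq\delta(y)$.

Since $A(y,0)=0$, the function $\kappa(y,\cdot)$ has integral zero. For the same reason $|\kappa(y,s)|\leq Ce^{-s/\delta(y)}$, where $C$ is locally bounded in $y$ and does not depend on $\delta$ as long as $\delta$ is small. Now $\sup_{s>0}e^{-s/\delta}/\bar\kappa(s)\to0$ as $\delta\to0$. We can therefore choose $\delta$ so that $\kappa$ is admissible.

Let $a$ and $d$ be given by Proposition~\ref{prop:volterra}. In cases (a) and (b), $\kappa$ vanishes for $s\geq\delta(y)$, so $a$ is smooth. In case (c), $d$ is analytic, and so is $a$, because
\[
\widehat\kappa(y,\lambda)=\lambda\sum_{j=1}^N\frac{\alpha_j(y)\delta(y)^{j+1}}{j!}\int_0^\infty x^j\exp\{-\lambda\delta(y)x-x^{2N}\}\,dx .
\]

It remains to compare $d$ with $d_0$. We examine the residual $e_\mu=g^0_\mu-\NN_\mu g^0_\mu$. By the second line of \eqref{eq:N}, it is smooth in $(\mu,t)$, and in case (b) it is analytic near $\Omega\times\{0\}$. By the first line,
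\[
f(t)e_\mu(t)=c_nt^{n/2-1}M_\mu[1](t)+c_n\int_0^t\sigma^{n/2-1}M_\mu[\kappa(\cdot,t-\sigma)](\sigma)\,d\sigma-f(t).
\]
Write $\phi_l(t)=\pi^{n/2}t^{n/2-1+l}/\Gamma(n/2+l)$. Pizzetti's formula for the Taylor series of a spherical mean, and the exponential series, give
\[
c_n\sigma^{n/2-1}M_\mu[u](\sigma)\sim\sum_kL_ku(\mu)\,\phi_k(\sigma)\quad(\sigma\to0),
\qquad
f=\sum_l\theta_l\,\phi_l .
\]
The Taylor series of $\kappa$ at $s=0$ is $\sum_{j\geq1}\alpha_js^{j-1}/(j-1)!$, in case (c) up to $O(s^N)$. The convolution of $\phi_k$ with $s^{j-1}/(j-1)!$ is $\phi_{j+k}$. Thus the coefficient of $\phi_l$ in the expansion of $fe_\mu$ is
\[
\sum_{j+k=l}L_k\alpha_j(\mu)-\theta_l=0 .
\]
This holds for every $l$ in cases (a) and (b), and for $l\leq N$ in case (c). So $e_\mu$ vanishes to infinite order at $t=0$ in case (a). In case (b) it vanishes identically near $\Omega\times\{0\}$, by analyticity. In case (c) it is $O(t^{N+1})$.

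We have $g_\mu-g_\mu^0=\NN_\mu g_\mu-\NN_\mu g_\mu^0-e_\mu$. For small $t$, locally uniformly in $\mu$, the estimate \eqref{eq:lip} therefore gives
\[
\sup_{[0,t]}|g_\mu-g_\mu^0|\leq2\sup_{[0,t]}|e_\mu| .
\]
By \eqref{eq:p} and \eqref{eq:d}, it follows that for small $z$
\[
\big|d(\Phi_\mu(z);\mu)-|z|^2\big|\leq C|z|^2\sup_{[0,|z|^2]}|e_\mu| .
\]
Together with Proposition~\ref{prop:chart}, this proves (a), (b) and (c).
\end{proof}

\subsection{Essentially Non-Standard Dispersion Models}\label{s35}

We return to a general $\Omega$. To a regular unit deviance $d$ we attach the functions
\[
I_k(\mu)=L_k1(\mu),\quad k\geq1,
\qquad
D(\mu)=\det\big\{\partial_{y_1}^j\partial_{\mu_1}^kd(\mu;\mu)\big\}_{j,k=1}^{n+1},
\]
where the $L_k$ are the operators in the expansion \eqref{eq:laplace} for $d$. These functions depend only on the derivatives of $d$ on the diagonal. In particular, $I_1$ is a continuous function of the derivatives of order at most $4$, and $D$ of those of order at most $2n+2$.

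The first step in the next proof is a version, for arbitrary measures, of the known fact that the factor $b$ of a PDM with regular deviance is essentially $V^{-1/2}$ \citep[Chapter 5]{J97}.

\begin{proposition}\label{prop:criteria}
Let $d$ be a regular unimodal unit deviance. If some $I_k$ is not constant, then $d$ satisfies (N1). If $D$ is not identically zero, then $d$ satisfies (N2).
\end{proposition}

\begin{proof}
Suppose that (N1) fails for a measure $\nu$. Then $\nu$ is finite on compact sets. By the uniqueness theorem for Laplace transforms, $F(t)=\nu\{y:d(y;\mu)\leq t\}$ does not depend on $\mu$. For a continuous function $\phi$ with compact support,
\[
t^{-n/2}F(t)\int\phi(\mu)\,d\mu
=\int\left\{t^{-n/2}\int_{\{\mu:\,d(y;\mu)\leq t\}}\phi(\mu)\,d\mu\right\}\nu(dy).
\]
By unimodality, the pairs $(y,\mu)$ that contribute for $t\leq1$ lie in a fixed compact set. On that set $d(y;\mu)\geq c|y-\mu|^2$ for some $c>0$. The expression in braces is therefore bounded. By \eqref{eq:hess}, as $t\to0$ it tends to $\phi(y)/w(y)$ times the volume of the unit ball. Hence $\int\phi\,w^{-1}d\nu$ is a fixed multiple of $\int\phi(\mu)\,d\mu$, and $\nu$ is a positive multiple of $w(y)\,dy$.

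Consequently $\int e^{-\lambda d(y;\mu)}w(y)\,dy$ is finite and independent of $\mu$ for all large $\lambda$. The part of this integral outside a neighbourhood of $\mu$ is exponentially small. So the integral has the expansion $(\pi/\lambda)^{n/2}\{1+\sum I_k(\mu)\lambda^{-k}\}$, and every $I_k$ is constant.

Suppose next that \eqref{eq:EDM} holds. Take a finite difference of $d$ of order $j\geq1$ in $y_1$ and of order $k\geq1$ in $\mu_1$. It equals the inner product in $\re^n$ of the $j$th difference of $S$ and the $k$th difference of $f_1$. The matrix of these differences thus has rank at most $n$. Dividing by the powers of the step and letting the step tend to zero gives $D=0$.
\end{proof}

\begin{corollary}\label{cor:proper}
In parts (a) and (b) of Theorem~\ref{thm:main}, the model can be chosen proper if, and only if, all the functions $I_k$ of $d_0$ are constant.
\end{corollary}

\begin{proof}
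The deviances $d$ and $d_0$ have the same $I_k$, so necessity follows from Proposition~\ref{prop:criteria}. If the $I_k$ are constant, then \eqref{eq:rec} shows by induction that the $\alpha_j$ are constant. In Subsection~\ref{s34} we may then take $A$ and $\delta$ independent of $y$, and \eqref{eq:a} factorises.
\end{proof}

Give the set of regular unit deviances on $\Omega$ the topology of locally uniform convergence of all derivatives. Let $\mathcal G$ be the subset on which $I_1$ is not constant and $D$ is not identically zero.

\begin{corollary}\label{cor:generic}
The set $\mathcal G$ is open and dense, and its analytic members are dense among the analytic regular unit deviances. For every $d_0\in\mathcal G$, the models of Theorem~\ref{thm:main} are essentially non-standard, provided that $N\geq2n+2$ in part (c).
\end{corollary}

\begin{proof}
The deviances $d$ and $d_0$ have the same $I_1$ and $D$, so the last assertion follows from Proposition~\ref{prop:criteria}. Openness is clear. For density we make two small analytic perturbations of a given regular unit deviance. Fix $\mu_0\in\Omega$.

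First add $\eta\,[1-\exp\{-(y_1-\mu_1)^2\}]$ with $\eta>0$. Then $D(\mu_0)$ becomes a polynomial in $\eta$. Its coefficient of $\eta^{n+1}$ is the determinant of the matrix with entries $-\mathrm E\{(iX)^j\overline{(iX)^k}\}$, where $X\sim N(0,2)$. This is the negative of a non-singular Gram matrix. Hence $D(\mu_0)\neq0$ for all small $\eta>0$.

Next add $\eta'|\mu-\mu_0|^2|y-\mu|^4$ with $\eta'>0$ so small that $D(\mu_0)$ stays non-zero. This leaves $w$ unchanged. It lowers $I_1(\mu)$ by $\eta'|\mu-\mu_0|^2$ times a positive factor, namely the fourth absolute moment of the normal approximation at $\mu$. The change vanishes only at $\mu_0$, so $I_1$ is constant for at most one value of $\eta'$.
\end{proof}

In particular, fix an analytic $d_0\in\mathcal G$. For every analytic $\phi\geq0$ on $\Omega\times\Omega$, the deviance
\[
d_0(y;\mu)+|y-\mu|^{2n+4}\phi(y,\mu)
\]
also lies in $\mathcal G$. Theorem~\ref{thm:main}(b) extends it to an essentially non-standard model, and different functions $\phi$ give different deviances. So these models form a family indexed by an arbitrary non-negative analytic function of $2n$ variables.

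\subsection{The Role of Analyticity}\label{s36}

Part (c) of Theorem~\ref{thm:main} fails for $N=\infty$. Indeed, for $d_0=1-\exp\{-(y-\mu)^2\}$ it would give $d=d_0$ everywhere, and we saw that this deviance generates no DM. We now show that part (b) fails for smooth deviances.

Say that a DM is \emph{concentrated} if, for each compact $E\subset\Omega$ and each $\eta>0$, there is $c>0$ such that
\[
P_{\mu\lambda}\{y:|y-\mu|\geq\eta\}\leq e^{-c\lambda}
\qquad\text{for all }\mu\in E\text{ and all large }\lambda .
\]
Every model with the properties in Theorem~\ref{thm:main} is concentrated. To see this, note that unimodality gives $d\geq t_0>0$ on the sets in question. Fix $\lambda_0$ so large that the right-hand side of \eqref{eq:saddle} is at most $\frac12$ at $\lambda_0$. For $\lambda\geq\lambda_0$ we then have $a(y;\lambda)\leq C\lambda^{n/2}a(y;\lambda_0)$, so the probability above is at most $C\lambda^{n/2}e^{-(\lambda-\lambda_0)t_0}$.

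\begin{proposition}\label{prop:sharp}
Let $\psi:\re\to[0,1]$ be smooth and vanish exactly on $(-\infty,0]$, and put
\[
d_0(y;\mu)=\{1+\psi(\mu)\}(y-\mu)^2 .
\]
No concentrated dispersion model on $\re$, whatever its dominating measure, has a unit deviance equal to $d_0$ near $(0,0)$.
\end{proposition}

\begin{proof}
Suppose that such a model has $d=d_0$ on $[-\eta,\eta]^2$. Let $\nu_\lambda$ be the restriction of $a(y;\lambda)\upsilon(dy)$ to $[-\eta,\eta]$. For large $\lambda$,
\begin{equation}\label{eq:local}
\left|\int e^{-\lambda d_0(y;\mu)}\nu_\lambda(dy)-1\right|\leq e^{-c\lambda},
\qquad|\mu|\leq\eta/2 .
\end{equation}
Any subinterval of $[-\eta,\eta]$ of length at most $\lambda^{-1/2}$ has $\nu_\lambda$-measure at most $e^2$. This follows from \eqref{eq:norm} with $\mu$ in that subinterval. Hence the entire function
\[
U_\lambda(\zeta)=\int e^{-\lambda(y-\zeta)^2}\nu_\lambda(dy)-1
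\]
satisfies $|U_\lambda(\zeta)|\leq C\exp\{\lambda(\operatorname{Im}\zeta)^2\}$. By \eqref{eq:local}, it also satisfies $|U_\lambda|\leq e^{-c\lambda}$ on $[-\eta/2,0]$.

For $r<\eta/2$, consider the disc $|\zeta|<r$ slit along $[-r,0]$. Let $\varpi\in(0,1)$ be the harmonic measure of the slit seen from $m=r/2$. By scale invariance, $\varpi$ does not depend on $r$. Since $\log|U_\lambda|$ is subharmonic,
\[
|U_\lambda(m)|\leq e^{-c\lambda\varpi}\big(Ce^{\lambda r^2}\big)^{1-\varpi}.
\]
Fix $r$ with $r^2<c\varpi$. Then $U_\lambda(m)\to0$ as $\lambda\to\infty$.

The images of $\nu_\lambda$ under $y\mapsto\sqrt\lambda\,(y-m)$ have uniformly bounded mass on unit intervals. Along a sequence $\lambda\to\infty$ they converge vaguely to a measure $\nu$, and the mass bound lets us pass to the limit in Gaussian integrals. Put $b=1+\psi(m)>1$. Using $U_\lambda(m)\to0$, and then \eqref{eq:local} at $\mu=m$ and at $\mu=m+\lambda^{-1/2}$, we obtain
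\[
\int e^{-x^2}\nu(dx)=\int e^{-bx^2}\nu(dx)=\int e^{-b(x-1)^2}\nu(dx)=1 .
\]
The first two integrals force $\nu$ to be the unit mass at zero. The third then equals $e^{-b}$, which is a contradiction.
\end{proof}

\section{Discussion and Examples}\label{s4}

We illustrate the results in dimension one. Writing $d_j=\partial_y^jd(\mu;\mu)$ for $j=2,3,4$, the first correction term in Laplace's method is
\begin{equation}\label{eq:I1}
I_1=\frac{w''}{2wd_2}-\frac{w'd_3}{2wd_2^2}-\frac{d_4}{8d_2^2}+\frac{5d_3^2}{24d_2^3}.
\end{equation}
Membership of $\mathcal G$ can therefore be checked by differentiation.

\begin{example}[Pearson's statistic]
Let $V$ be positive and analytic on an open interval, and let $d_0(y;\mu)=(y-\mu)^2/V(\mu)$. Then
\[
I_1=\frac{3V'^2}{16V}-\frac{V''}{8},\qquad D=\frac{4V''}{V^3}.
\]
For every such $V$, the squared Pearson residual coincides near the diagonal with the unit deviance of a DM. The model is essentially non-standard for $V(\mu)=\mu(1-\mu)$ on $(0,1)$, for $V(\mu)=1+\mu^2$ on $\re$, and for $V(\mu)=\mu^p$ on $(0,\infty)$ with $p\notin\{-2,0,1,2\}$.
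\end{example}

\begin{example}[Quasi-likelihood]
For $V$ as above, the quasi-likelihood of \citet{We} corresponds to
\[
d_0(y;\mu)=2\int_\mu^y\frac{y-t}{V(t)}\,dt,
\qquad
I_1=\frac{V'^2}{24V}-\frac{V''}{16}.
\]
By Theorem~\ref{thm:main}(b), near the diagonal it is the exact likelihood for $\mu$ in a DM. This includes $V(\mu)=\mu^p$ with $0<p<1$, for which no EDM exists \citep{J87}. In that case $I_1=p(3-p)\mu^{p-2}/48$, so the model is not proper. Nor is it exponential. Otherwise $\partial_y\partial_\mu d=-2/V(\mu)$ everywhere, which gives $d=d_0$. But $d_0$ stays bounded as $y\to0$, so it is not unimodal.
\end{example}

\begin{example}[An explicit analytic model]
The idea of prescribing $a$ and solving for $d$ can sometimes be carried out by hand. On $\Omega=\re$, take
\[
a(y;\lambda)=\sqrt{\frac\lambda\pi}\left(e^{-y}+\frac{\lambda}{\lambda+1}\,e^{y}\right).
\]
Put $q=1/(1+e^{2\mu})$ and
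\[
E_\mu(r)=\int_0^re^{-q(r^2-u^2)}du,
\qquad
H_\mu(r)=e^\mu\{r-(1-q)E_\mu(r)\}.
\]
Since $E_\mu'=1-2qrE_\mu$, we have $H_\mu'(r)=qe^\mu\{1+2(1-q)rE_\mu(r)\}\geq qe^\mu$. So $H_\mu$ is an odd analytic diffeomorphism of $\re$, and
\[
d(y;\mu)=\big[H_\mu^{-1}\{\sinh(y-\mu)\}\big]^2
\]
is an analytic, regular and unimodal unit deviance.

We verify \eqref{eq:norm}. Let $X=\int_\re2rE_\mu(r)e^{-\lambda r^2}dr$. Integration by parts gives $\lambda X=\sqrt{\pi/\lambda}-qX$. Hence
\[
\int_\re H_\mu'(r)e^{-\lambda r^2}dr=qe^\mu\sqrt{\frac\pi\lambda}\;\frac{\lambda+1}{\lambda+q}=\frac1{a(\mu;\lambda)} .
\]
The function $d(\mu+x;\mu)$ is even in $x$, and the even part of $a(\mu+x;\lambda)$ is $a(\mu;\lambda)\cosh x$. The substitution $\sinh x=H_\mu(r)$ now gives \eqref{eq:norm}. The measures $P_{\mu\lambda}$ are distinct because $a$ is strictly increasing in $\lambda$, as in Proposition~\ref{prop:volterra}.

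Here $w=2\cosh\mu$, and
\[
d(\mu+x;\mu)=w^2x^2+\big\{\tfrac13w^2-\tfrac43(1-q)w^4\big\}x^4+O(x^6).
\]
Thus \eqref{eq:I1} gives $I_1=1-q$, which is not constant, and $D(0)=(-8)(-208)\neq0$. The model is essentially non-standard.
\end{example}

We have measured the abundance of NSDMs by the deviances they realise, because cardinality says little when $a$ may depend irregularly on $\lambda$. For instance, the Fourier transform of $e^{-t^4}$ is positive at zero and has vanishing second moment, so it has a real zero $\omega_1$. By scaling, the transform of $e^{-\lambda t^4}$ vanishes at $\lambda^{1/4}\omega_1$. For $d=(y-\mu)^4$, the cosine perturbation of \citet[Proposition 3]{L} can thus be applied at all $\lambda$ in an arbitrary non-empty proper subset of $(0,\infty)$. This already gives $2^{|\re|}$ NSDMs, the largest possible number, and none of them is essentially non-standard.

Equation \eqref{eq:norm} also defines the weight measures in the theory of magnitude of metric spaces \citep{LM}. That theory contains non-proper solutions for non-regular deviances. An example is $d=|y-\mu|$ on $[0,1]$, with weight measure $\frac12(\delta_0+\delta_1+\lambda\,dy)$.

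Our results concern regular deviances only. They give no control over the size of the neighbourhood in Theorem~\ref{thm:main}(b), whereas in the location case of \citet[Proposition 1]{L} any strip about the diagonal may be prescribed. That proposition also shows that analyticity is not necessary for an individual deviance to extend. We do not know a characterisation of the smooth deviances that do.

\end{document}
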